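# The VC-Dimension of a Fourier Embedding by Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fourier embedding classifies a point by the sign of a sinusoid. Moeller et al. state that on the unit ball of $\mathbb R^d$, with frequencies of Euclidean norm at most $R$, these classifiers have VC-dimension $\Theta(\max\{d\log R,d+1\})$. We give a short, self-contained proof of a sharp form of this theorem, using one induction and one binary expansion. With absolute constants, the answer is $\Theta(d\log(2+R/\sqrt d))$. This gives the stated estimate wherever it is true, and shows that its lower half fails to hold uniformly when $R$ is near $\sqrt d$.

## 1 Introduction

Fourier embeddings approximate a shift-invariant kernel by sinusoids with random frequencies [8]. In *continuous kernel learning*, Moeller et al. [7] train the frequencies instead, which raises the question of how much a trained sinusoid can fit. Their main theorem [7, Theorem 2] puts the VC-dimension at $\Theta(\max\{d\log R,d+1\})$, where $d$ is the input dimension and $R$ bounds the Euclidean norm of the frequency.

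This paper gives a simpler proof that also yields a stronger result. One qualification is necessary. If the constants in the $\Theta$ must be independent of both $d$ and $R$, then the published lower bound is false. We determine the VC-dimension up to an absolute constant for all $d$ and $R$, so our theorem implies the published one on every range of parameters where it holds.

The contributions are these:

- We prove the upper bound by a single induction. It uses no theorem on hyperplane arrangements, no Sauer lemma and no binomial coefficients, and it leaves no implicit inequality to solve.
- We obtain the published estimate for each fixed $d$, and with absolute constants for $R\ge d$. We also obtain it with absolute constants for all $d$ and $R$ when the frequency is bounded coordinatewise, as it is in the construction of [7].
- We show that under a Euclidean bound, capacity is governed by $R/\sqrt d$.

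### 1.1 Technical Overview

The parameters of a sinusoid lie in a ball of dimension $k=d+1$. Each data point cuts this ball along evenly spaced parallel hyperplanes, and its label can change only at a cut. The extra cells that a point creates are counted by the cells in the slices, and each slice is a ball of dimension $k-1$.

Shattering $n$ points takes $2^n$ cells, so we do not need a bound polynomial in $n$. A bound of the form $(3/2)^nA^k$ suffices, and it gives $n\le k\log_{4/3}A$ immediately. Such a bound passes through the induction as soon as $A$ is four times the number of slices. This already proves the published upper bound. To gain the factor $\sqrt d$, we use the fact that slices far from the center are smaller.

## 2 Prior Work

### 2.1 The Original Argument

For the upper bound, Moeller et al. [7] estimate the shatter function by $O(R^dn^{d+1})$ and then solve $2^\delta\le cR^d\delta^{d+1}$ for the VC-dimension $\delta$. The estimate is deferred to an appendix, which we have not seen. The inequality alone permits $\delta$ of order $d\log d$ even at $R=2$, so a uniform result by this route also requires tracking how $c$ depends on $d$. Our induction replaces both steps.

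For the lower bound, they place a geometric progression on each axis and encode labels in the binary digits of the frequency. This extends a classical one-dimensional example (see Anthony and Bartlett [1, Lemma 7.2]). We keep their construction, omitting an extra point that does not affect the order of growth. Their frequencies have *coordinates* as large as $R$, and hence Euclidean norm as large as $R\sqrt d$. This is the source of the discrepancy.

### 2.2 Counting Cells

Counting new cells by restricting to the new hyperplane goes back to Schläfli [10], and is familiar in learning theory from Cover [3]. Thao and Vetterli [11] count the cells formed by families of parallel hyperplanes. A standard way to count cells in a ball is to count the hyperplanes that meet it and apply the general arrangement bound, as in an argument of Güntürk given by Saab et al. [9, Lemma 24]. Here that approach would still require estimating a binomial sum and solving an implicit inequality, and it would miss the factor $\sqrt d$.

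Our induction hypothesis combines two known devices. The factor $(3/2)^n$ comes from the usual generating-function estimate for binomial sums. The Gaussian factor is the one used to count lattice points in a ball, as in Mazo and Odlyzko [6]. What we add is the observation that their product passes directly through the slicing recurrence. No result from these works is assumed below.

## 3 The Capacity of a Fourier Embedding

Throughout, $d\ge1$ is an integer, $R>0$, and $\log$ means $\log_2$. The ranges are those of [7].

**Definition 1.** For $\omega\in\mathbb R^d$ and $\beta\in[0,1)$, the *$(\omega,\beta,d)$-range* is
$$\{\mathbf x\in\mathbb R^d:\ \|\mathbf x\|_2<1,\ \sin(2\pi(\omega\cdot\mathbf x+\beta))\ge0\}.$$

**Definition 2.** The family $\mathcal G_d(R)$ consists of these ranges with $\|\omega\|_2\le R$. Its *VC-dimension* $V$ is the largest size of a set that it *shatters*, meaning that every subset is cut out by some range.

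### 3.1 VC-Dimension of $(\omega,\beta,d)$-Ranges

**Theorem 1.** *Let $\rho=\max\{2,R/\sqrt d\}$. Then*
$$d\lfloor\log\rho\rfloor\ \le\ V\ \le\ 17(d+1)\log\rho .$$

Since $\|\omega\|_2\le\sqrt d\,\|\omega\|_\infty$, the theorem follows from the next two lemmas.

**Lemma 1.** *The ranges with $\|\omega\|_\infty\le R/\sqrt d$ and $\beta=0$ shatter a set of $d\lfloor\log\rho\rfloor$ points.*

**Lemma 2.** *If $\mathcal G_d(R)$ shatters $n$ points, then $n\le17(d+1)\log\rho$.*

**Proof of Lemma 1.** Let $L=\lfloor\log\rho\rfloor$, and take the points $2^{-i}\mathbf e_j$ for $1\le i\le L$ and $1\le j\le d$. Given bits $b_{ij}$, we choose $\omega$ so that $\sin(2\pi\omega_j2^{-i})$ has sign $(-1)^{b_{ij}}$.

If $L=1$, take $\omega_j=(-1)^{b_{1j}}\varepsilon$ with $0<\varepsilon<\min\{1,R/\sqrt d\}$. Otherwise $2^L\le R/\sqrt d$, and we take
$$\omega_j=\tfrac12+\sum_{i=1}^Lb_{ij}2^{i-1}\ \in\ (0,2^L).$$
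Then $2\omega_j2^{-i}$ is not an integer, and its integer part has the parity of $b_{ij}$. This gives the required sign. $\square$

**Cells.** Lemma 2 rests on a count of cells. Divide the real line into *pieces*, namely the singletons $\{m\}$ and the intervals $(m,m+1)$ for $m\in\mathbb Z$. Given affine functions $f_1,\dots,f_n$ and a convex set $B$, put two points of $B$ in the same *cell* if each $f_i$ sends them to the same piece. Cells are convex. Write $N_n(B)$ for the number of cells, and $N_{n-1}(B)$ for the number when $f_n$ is omitted.

**Lemma 3.** *Let $B$ be a closed ball of radius $r\ge0$ in a Euclidean space of dimension $k\ge0$, and let $f_1,\dots,f_n$ be $1$-Lipschitz affine functions on that space. For every $s>0$,*
$$N_n(B)\le(3/2)^n\,(4+4s)^k\,e^{\pi r^2/s^2}.$$

*Proof.* We induct on $n$, for all $k$ and $r$ at once. For $n=0$ there is one cell. For $n\ge1$, put $M=(3/2)^{n-1}(4+4s)^ke^{\pi r^2/s^2}$, so that $N_{n-1}(B)\le M$. A constant $f_n$ creates no new cells, so assume that $f_n$ is not constant. In particular, $k\ge1$.

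Consider the slices $B_m=B\cap\{f_n=m\}$ for $m\in\mathbb Z$. If a cell $C$ of $f_1,\dots,f_{n-1}$ meets exactly $p$ slices, then the interval $f_n(C)$ contains exactly $p$ integers, so $f_n$ splits $C$ into at most $1+2p$ cells. The slice $B_m$ meets exactly $N_{n-1}(B_m)$ of the cells $C$. Summing over $C$ gives
$$N_n(B)\le N_{n-1}(B)+2\sum_mN_{n-1}(B_m).\tag{1}$$

Let $h_m$ be the signed distance from the center of $B$ to the hyperplane $\{f_n=m\}$. A nonempty $B_m$ is a ball of squared radius $r^2-h_m^2$ in that hyperplane, where the other functions remain affine and $1$-Lipschitz. By induction,
$$N_{n-1}(B_m)\le\frac{M\,g(h_m)}{4+4s},\qquad\text{where } g(t)=e^{-\pi t^2/s^2}.$$

The $h_m$ are at least $1$ apart, because $f_n$ is $1$-Lipschitz. Let $h_*$ be one that is nearest to $0$. For every other $h_m$, we have $g\ge g(h_m)$ on the unit interval that starts at $h_m$ and runs toward $h_*$. These intervals have disjoint interiors, so
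$$\sum_mg(h_m)\le g(h_*)+\int_{\mathbb R}g\le1+s.$$
Now (1) gives $N_n(B)\le M+2M(1+s)/(4+4s)=\tfrac32M$. $\square$

**Proof of Lemma 2.** Let $\mathbf x_1,\dots,\mathbf x_n$ be shattered. Each lies in some range, so $\|\mathbf x_i\|_2<1$. Put $k=d+1$, and define $f_i(\mathbf u)=\frac23\,\mathbf u\cdot(\mathbf x_i,1)$ on $\mathbb R^k$. These functions are $1$-Lipschitz, since $\frac23\sqrt2<1$.

Represent a range by $\mathbf u=3(\omega,\beta)$. As $R^2+1\le\rho^2k$, this vector lies in the ball $B$ of radius $r=3\rho\sqrt k$ about the origin. The range contains $\mathbf x_i$ exactly when $\sin(\pi f_i(\mathbf u))\ge0$, so the cell of $\mathbf u$ determines all $n$ labels. Lemma 3 with $s=6\rho$ gives
$$2^n\le N_n(B)\le(3/2)^n\big((4+24\rho)e^{\pi/4}\big)^k.$$
Since $\rho\ge2$, we have $(4+24\rho)e^{\pi/4}\le64\rho\le\rho^7$. Hence $n\le7k\log\rho/\log(4/3)\le17k\log\rho$. $\square$

This completes the proof of Theorem 1.

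*Remark.* The published upper bound needs only (1), without the Gaussian. At most $2r+1$ slices are nonempty, and each has radius at most $r$. Induction therefore gives $N_n(B)\le(3/2)^n(8r+4)^k$. Taking $r=3(R+1)$ yields $V\le(d+1)\log_{4/3}(24R+28)$.

### 3.2 From the Sharp Bound to the Published Statement

Let $T=\max\{d\log R,d+1\}$ be the expression in [7, Theorem 2].

**Corollary 1.**

1. *For all $d$ and $R$, we have $T/(2+\log d)\le V\le34T$. In particular, $V=\Theta(T)$ for each fixed $d$.*
2. *If $\varepsilon>0$ and $R\ge d^{1/2+\varepsilon}$, then $V\ge\frac{\varepsilon}{1+2\varepsilon}T$. In particular, $T/4\le V\le34T$ whenever $R\ge d$.*
3. *If $\|\omega\|_2\le R$ is replaced by $\|\omega\|_\infty\le R$, the VC-dimension lies between $T/2$ and $34T$ for all $d$ and $R$.*
4. *If $R=\sqrt d$, then $V/T\to0$ as $d\to\infty$.*

*Proof.* Theorem 1 gives $V\ge(d+1)/2$ and $V\ge\frac d2\log\rho$.

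For part 1, the upper bound follows from $\log\rho\le\max\{1,\log R\}$ and $d+1\le2d$. The lower bound follows from $\log R\le\log\rho+\frac12\log d\le(1+\frac12\log d)\log\rho$.

For part 2, the hypothesis gives $\log\rho\ge\log R-\frac12\log d\ge\frac{2\varepsilon}{1+2\varepsilon}\log R$.

For part 3, apply Lemmas 1 and 2 with $R\sqrt d$ in place of $R$, so that $\rho=\max\{2,R\}$. The new family contains the ranges of Lemma 1 and is contained in $\mathcal G_d(R\sqrt d)$. For this $\rho$ we have $d\lfloor\log\rho\rfloor\ge T/2$ and $17(d+1)\log\rho\le34T$.

For part 4, we have $V\le17(d+1)$, while $T\ge\frac d2\log d$. $\square$

For an explicit instance of the failure, take $d=4^{18}$ and $R=2^{18}$. Then [7, Lemma 1] asserts $V\ge18d+1$, whereas $V\le17d+17$.

**Regularization.** Moeller et al. use their theorem to motivate capping the norm of the frequency. Theorem 1 identifies the scale at which a cap matters for a single embedding. Every positive cap up to $2\sqrt d$ gives VC-dimension $\Theta(d)$, and the logarithmic growth begins beyond that scale.

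## 4 Related Work

*Periodic quantization.* Boufounos [2] studies one-bit quantizers that record the parity of a rounded linear measurement. Apart from boundary conventions these are the maps considered here, with the signal in the role of the frequency. His results concern reconstruction error under random measurements.

*Sinusoidal networks.* Huang and Li [5] bound the capacity of sine networks on bounded integer inputs. In our setting the inputs are real, and Lemma 1 shows that the VC-dimension is infinite unless the frequency is bounded.

*Lattice points.* Dai et al. [4] sharpen the Gaussian estimates of Mazo and Odlyzko for integer points in a ball. Those points are cells of the arrangement in Lemma 3 when the $f_i$ are the coordinate functions. The lemma allows any number of functions, in arbitrary directions.
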